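\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}[1][Proof]{\par\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par}

\begin{document}

\title{A Short Proof of the Small-Gain Theorem for Discrete-Time Convergent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Nurdin showed that a well-posed feedback loop of two uniformly output convergent discrete-time systems is uniformly input-to-output convergent, provided that the subsystems obey maximum-type output and state estimates and the loop gain is below the identity. This note gives a short, self-contained proof of their theorem under the same hypotheses. The stability argument rests on one inequality with a free window length. Windows of length zero give boundedness, and windows whose length is of the order of the square root of the elapsed time give decay. The closed-loop comparison functions come out as explicit formulas, so neither a $\mathcal{KL}$ construction lemma nor a characterization of stability is needed. The same estimate gives uniqueness of the reference solution, causality of the closed-loop input-output map, and the companion small-gain theorem for time-varying input-to-output stable systems.
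\end{abstract}

\begin{IEEEkeywords}
Convergent dynamics; Small-gain; Input-to-output stability; Comparison functions.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{C}{onvergent} systems respond to each bounded input with exactly one solution that is bounded on the whole time axis, and this solution attracts all others \cite{PWN,TRK}. Such a system defines an input-output (I/O) map that does not involve an initial state. For this reason convergence is useful in observer design, output regulation and reservoir computing, and one would like to know when it survives feedback.

Chen and Nurdin \cite[Theorem~5]{CN} gave a small-gain criterion for discrete-time systems coupled through their outputs; see \cite{BWN} for a continuous-time predecessor. Their proof applies a fixed-point argument to obtain the closed-loop I/O map, and a second one to show that it is causal. Convergence is then deduced from a small-gain theorem for uniform input-to-output stability (UIOS) \cite[Theorem~8]{CN}, where most of the work lies. Following \cite{SI,CH}, the outputs are truncated at an input-dependent level and extended to continuous time. Attraction times are constructed by induction and regularized, and a lemma of Sontag and Ingalls \cite[Lemma~A.2]{SI} converts them into a $\mathcal{KL}$ function.

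The underlying plan, which is to bound the solution and then restart the subsystem estimates at later times, goes back to Jiang, Teel and Praly \cite{JTP}; see \cite{JL} for a recent survey. For general nonlinear gains, the trajectory-based proofs known to us finish with a separate existence result. This is either a $\mathcal{KL}$ lemma \cite{JTP,SI,CH} or a theorem characterizing input-to-state stability by stability and asymptotic gain properties \cite{DRW,Mir,MKG}. Two lines of work are closest to this note. Mironchenko, Kawan and Gl\"uck \cite{MKG} show that tail suprema at equally spaced times obey a monotone recursion, which they use to find an attraction time for each tolerance. For linear gains and exponential state estimates, iteration over windows of one fixed length gives exponential decay directly \cite{GL,GSM}; see also \cite{MM}.

We keep the plan of \cite{JTP} and the recursion for tail suprema. The simplification is to \emph{fix the final time first and let the elapsed time $t$ determine the window length}. About $\sqrt{t}$ windows of length about $\sqrt{t}$ fit into the interval. The transient terms are then small because the windows are long, and the feedback term is small because the windows are many. The resulting bound is already a $\mathcal{KL}$ function, so there are no tolerances, attraction times or majorization steps. Boundedness is the same recursion with windows of length zero. Uniqueness and causality follow by sending the initial time to $-\infty$. Only the existence of a reference solution needs another idea, namely the classical invariant-ball argument for nonlinear contractions \cite{Bro,Mat,GD}, which we reproduce in full. Beyond elementary analysis, the proof uses only the completeness of $l^\infty$.

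\textbf{Notation.} Vectors carry the Euclidean norm $\|\cdot\|$, and $(x_1,x_2)$ stacks two vectors or two sequences. For a sequence $z$ and integers $a,b$, put $\|z_{[a,b]}\|=\max_{a\le i\le b}\|z(i)\|$, read as $0$ if $b<a$. The Banach space of bounded sequences $\mathbb{Z}\to\mathbb{R}^n$ is $(l^\infty,\|\cdot\|_\infty)$, with $n$ given by the context. The class $\mathcal{K}$ consists of the continuous, strictly increasing maps of $\mathbb{R}_{\ge0}$ into itself that vanish at $0$. We write $\beta\in\mathcal{KL}$ if $\beta(\cdot,t)\in\mathcal{K}$ for each $t\ge0$ and $\beta(s,\cdot)$ is non-increasing with limit $0$ for each $s\ge0$. As in \cite{CN}, continuity in $t$ is not required. Powers of a map denote iterates, so $\alpha^2=\alpha\circ\alpha$ and $\alpha^0=id$.

\section{Stability concepts}
\label{sec:concepts}
We recall the notions of \cite{CN} for a system
\begin{equation}\label{eq:sys}
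\begin{aligned}
x(k+1)&=f(k,x(k),u(k)),\\
y(k)&=h(k,x(k),u(k)),
\end{aligned}
\end{equation}
where $k\in\mathbb{Z}$ and all signals take values in Euclidean spaces. No continuity of $f$ or $h$ is assumed.

\begin{definition}
A \emph{reference pair} for $u\in l^\infty$ is a pair of sequences $x^*,y^*\in l^\infty$ that satisfies \eqref{eq:sys} on all of $\mathbb{Z}$. Its members are called the reference state solution and the reference output.
\end{definition}

\begin{definition}
System \eqref{eq:sys} is \emph{uniformly output convergent} (UOC) if each $u\in l^\infty$ has exactly one reference pair $(x^*,y^*)$, and there is one $\beta\in\mathcal{KL}$ such that
\begin{equation}\label{eq:uoc}
\|y^*(k)-\bar y(k)\|\le\beta(\|x^*(k_0)-\bar x(k_0)\|,k-k_0)
\end{equation}
for all $u\in l^\infty$, all $k\ge k_0$, and every solution $\bar x$, with output $\bar y$, that starts at time $k_0$ under the input $u$.
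\end{definition}

\begin{definition}
System \eqref{eq:sys} is \emph{uniformly input-to-output convergent} (UIOC) if it is UOC and there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal{K}$ such that
\begin{multline}\label{eq:uioc}
\|y^*(k)-\bar y(k)\|\le\max\{\beta(\|x^*(k_0)-\bar x(k_0)\|,k-k_0),\\
\gamma(\|(u-\bar u)_{[k_0,k]}\|)\}
\end{multline}
for all $u,\bar u\in l^\infty$ and $k\ge k_0$. Here $(x^*,y^*)$ is the reference pair for $u$, and $\bar x$ is any solution, with output $\bar y$, that starts at time $k_0$ under the input $\bar u$.
\end{definition}

\section{The UIOC small-gain theorem}
\label{sec:sg}
The theorem concerns the interconnection
\begin{equation}\label{eq:cl}
\begin{aligned}
x_j(k+1)&=f_j(x_j(k),v_j(k),u_j(k)),\\
y_j(k)&=h_j(x_j(k),v_j(k),u_j(k)),\\
v_j(k)&=y_{3-j}(k),\qquad j=1,2,
\end{aligned}
\end{equation}
with state $x=(x_1,x_2)$, input $u=(u_1,u_2)$ and output $y=(y_1,y_2)$. It is \emph{well-posed} if the last two lines have exactly one solution $y(k)$ for each value of $x(k)$ and $u(k)$. It then has the form \eqref{eq:sys}.

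When subsystem $j$ is UOC, let $\mathcal{F}_j(v_j,u_j)$ be its reference output for the bounded input $(v_j,u_j)$. The interconnection \emph{induces a well-posed closed-loop I/O map} if two conditions hold. First, for each $u\in l^\infty$ the equations
\begin{equation}\label{eq:loop}
y_1=\mathcal{F}_1(y_2,u_1),\qquad y_2=\mathcal{F}_2(y_1,u_2)
\end{equation}
have exactly one solution $y=\mathcal{F}(u)$ in $l^\infty$. Second, $\mathcal{F}$ is causal: if $u$ and $\bar u$ agree up to time $\tau$, then so do $\mathcal{F}(u)$ and $\mathcal{F}(\bar u)$.

The following is \cite[Theorem~5]{CN}.

\begin{theorem}\label{thm:main}
Let \eqref{eq:cl} be well-posed, with UOC subsystems. For $j=1,2$, assume that there are $\beta_j\in\mathcal{KL}$ and $\gamma_j^y,\gamma_j^u,\sigma_j,\sigma_j^y,\sigma_j^u\in\mathcal{K}$ with the following property. Whenever $(x_j^*,y_j^*)$ is the reference pair of subsystem $j$ for $v_j,u_j\in l^\infty$, and $\bar x_j$ is a solution, with output $\bar y_j$, that starts at a time $k_0$ under inputs $\bar v_j,\bar u_j$ with $\bar u_j$ bounded, the differences $\Delta x_j=x_j^*-\bar x_j$, $\Delta y_j=y_j^*-\bar y_j$, $\Delta v_j=v_j-\bar v_j$ and $\Delta u_j=u_j-\bar u_j$ satisfy, for all $k\ge k_0$,
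\begin{multline}\label{eq:hyp-y}
\|\Delta y_j(k)\|\le\max\{\beta_j(\|\Delta x_j(k_0)\|,k-k_0),\\
\gamma_j^y(\|(\Delta v_j)_{[k_0,k]}\|),\ \gamma_j^u(\|(\Delta u_j)_{[k_0,k]}\|)\},
\end{multline}
\begin{multline}\label{eq:hyp-x}
\|\Delta x_j(k)\|\le\max\{\sigma_j(\|\Delta x_j(k_0)\|),\\
\sigma_j^y(\|(\Delta v_j)_{[k_0,k-1]}\|),\ \sigma_j^u(\|(\Delta u_j)_{[k_0,k-1]}\|)\}.
\end{multline}
Assume also that
\begin{equation}\label{eq:sg}
\gamma_1^y\circ\gamma_2^y(s)<s\qquad\text{for all } s>0.
\end{equation}
Then every solution of \eqref{eq:cl} under a bounded input is bounded in forward time, and so is its output. Moreover, \eqref{eq:cl} induces a well-posed closed-loop I/O map and is UIOC.
\end{theorem}

We begin by writing down the closed-loop comparison functions. With maxima taken pointwise, let
\begin{align*}
\beta_0&=\max\{\beta_1,\beta_2\},\qquad
g=\max\{\gamma_1^y\circ\gamma_2^y,\ \gamma_2^y\circ\gamma_1^y\},\\
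\alpha&=\max_{j=1,2}\max\{id,\ \beta_j(\cdot,0),\ \gamma_j^y,\ \gamma_j^u,\ \sigma_j,\ \sigma_j^y,\ \sigma_j^u\},
\end{align*}
and define
\begin{equation}\label{eq:beta}
\begin{gathered}
\beta(s,t)=2\max\{\alpha(\beta_0(\alpha^3(s),m)),\ g^m(\alpha^2(s))\},\\
\text{where } m=\lfloor\sqrt{t/2}\rfloor .
\end{gathered}
\end{equation}
We have $g(s)<s$ for $s>0$, because $\gamma_2^y\circ\gamma_1^y(s)\ge s$ would contradict \eqref{eq:sg} at the point $\gamma_1^y(s)$. Hence $g^m(s)$ decreases, as $m\to\infty$, to a fixed point of the continuous map $g$, which must be $0$. Since $\mathcal{K}$ is closed under composition and finite maxima, it follows that $\beta\in\mathcal{KL}$. We will obtain \eqref{eq:uioc} with this $\beta$ and with $\gamma=\beta(\cdot,0)$.

The estimate we need is a statement about sequences alone. Its proof is in the Appendix.

\begin{lemma}\label{lem:seq}
Assume \eqref{eq:sg}, and let $\beta_0,\alpha,\beta$ be as above. Let $\Delta x=(\Delta x_1,\Delta x_2)$, $\Delta y=(\Delta y_1,\Delta y_2)$ and $\Delta u$ be sequences defined from time $k_0$ on. Suppose that, for $j=1,2$ and all integers $b\ge a\ge k_0$,
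\begin{multline}\label{eq:seq-y}
\|\Delta y_j(b)\|\le\max\{\beta_0(\|\Delta x_j(a)\|,b-a),\\
\gamma_j^y(\|(\Delta y_{3-j})_{[a,b]}\|),\ \alpha(\|\Delta u_{[a,b]}\|)\},
\end{multline}
\begin{multline}\label{eq:seq-x}
\|\Delta x_j(b)\|\le\alpha\big(\max\{\|\Delta x_j(a)\|,\\
\|(\Delta y_{3-j})_{[a,b]}\|,\ \|\Delta u_{[a,b]}\|\}\big).
\end{multline}
Then for each $k\ge k_0$, with $r=\|\Delta x(k_0)\|$ and $d=\|\Delta u_{[k_0,k]}\|$,
\begin{align}
\|\Delta x_j(k)\|&\le\alpha^3(\max\{r,d\}),\qquad j=1,2,\label{eq:est-x}\\
\|\Delta y(k)\|&\le\max\{\beta(r,k-k_0),\ \beta(d,0)\}.\label{eq:est-y}
\end{align}
\end{lemma}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
\emph{Existence.} Fix $u\in l^\infty$. Apply \eqref{eq:hyp-y} to the reference pairs for two bounded inputs $(v_j,u_j)$ and $(\bar v_j,u_j)$. Both states are bounded, so the $\beta_j$ term vanishes as $k_0\to-\infty$, and
\[
\|\mathcal{F}_j(v_j,u_j)-\mathcal{F}_j(\bar v_j,u_j)\|_\infty\le\gamma_j^y(\|v_j-\bar v_j\|_\infty).
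\]
The map $T(w)=\mathcal{F}_1(\mathcal{F}_2(w,u_2),u_1)$ on $l^\infty$ therefore satisfies
\begin{equation}\label{eq:T}
\|T(w)-T(w')\|_\infty\le g(\|w-w'\|_\infty).
\end{equation}
Let $w_n=T^n(0)$, so that $\|w_{n+1}-w_n\|_\infty\le g^n(\|w_1\|_\infty)\to0$. Given $\epsilon>0$, choose $n$ with $\|w_{n+1}-w_n\|_\infty\le\epsilon-g(\epsilon)$. If $\|w-w_n\|_\infty\le\epsilon$, then
\[
\|T(w)-w_n\|_\infty\le g(\epsilon)+\|w_{n+1}-w_n\|_\infty\le\epsilon .
\]
All later iterates thus stay within $\epsilon$ of $w_n$. So $(w_n)$ is Cauchy, and by \eqref{eq:T} its limit $y_1$ is a fixed point of $T$. Together with $y_2=\mathcal{F}_2(y_1,u_2)$, it solves \eqref{eq:loop}. Every bounded solution $y$ of \eqref{eq:loop} is the output of a reference pair of \eqref{eq:cl}: take for $x_j$ the reference state solution of subsystem $j$ for $(y_{3-j},u_j)$. In particular, \eqref{eq:cl} has a reference pair for $u$.

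\emph{Estimates.} Let $(x^*,y^*)$ be any reference pair of \eqref{eq:cl} for $u$. By definition, $(x_j^*,y_j^*)$ is then the reference pair of subsystem $j$ for the bounded input $(y^*_{3-j},u_j)$. Let $\bar x$ be a solution of \eqref{eq:cl}, with output $\bar y$, that starts at time $k_0$ under $\bar u\in l^\infty$. Using \eqref{eq:hyp-y} and \eqref{eq:hyp-x} with an arbitrary initial time $a\ge k_0$, we see that $x^*-\bar x$, $y^*-\bar y$ and $u-\bar u$ satisfy \eqref{eq:seq-y} and \eqref{eq:seq-x}. Now \eqref{eq:est-y} is exactly \eqref{eq:uioc} with $\gamma=\beta(\cdot,0)$, and the case $\bar u=u$ is \eqref{eq:uoc}. Since $x^*,y^*$ are bounded and $d\le\|u-\bar u\|_\infty$, the bounds \eqref{eq:est-x} and \eqref{eq:est-y} also show that $\bar x$ and $\bar y$ are bounded on $k\ge k_0$.

\emph{Uniqueness and causality.} Let $(x^*,y^*)$ and $(\bar x,\bar y)$ be reference pairs of \eqref{eq:cl} for inputs $u$ and $\bar u$ that agree up to time $\tau$. For $k_0\le k\le\tau$, the estimate just proved gives
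\[
\|y^*(k)-\bar y(k)\|\le\beta(\|x^*-\bar x\|_\infty,k-k_0).
\]
Letting $k_0\to-\infty$ shows that $y^*$ and $\bar y$ agree up to time $\tau$. For $\bar u=u$ this holds for every $\tau$, so the reference output is unique, and hence so is the bounded solution of \eqref{eq:loop}. For general $\bar u$ it says that $\mathcal{F}$ is causal. Finally, $x^*$ is unique as well, because the UOC property of subsystem $j$ determines $x_j^*$ from $(y^*_{3-j},u_j)$.
\end{pf}

\begin{remark}
The existence step in \cite{CN} cites the Banach fixed-point theorem. However, \eqref{eq:sg} allows $g(s)=s/(1+s)$, for which \eqref{eq:T} supplies no Lipschitz constant below one. The appropriate result is the fixed-point theorem for nonlinear contractions \cite{Bro,Mat}, and the argument after \eqref{eq:T} is its standard proof \cite{GD}.
\end{remark}

\section{Applications}
\label{sec:applications}
We record two further consequences of Lemma~\ref{lem:seq}. Neither is needed for Theorem~\ref{thm:main}.

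\subsection{Time-varying interconnections}
The lemma does not refer to any dynamics, so it also yields the UIOS small-gain theorem \cite[Theorem~8]{CN}.

\begin{corollary}\label{cor:uios}
Let \eqref{eq:cl} be well-posed, where $f_j$ and $h_j$ may now depend on $k$. Suppose that each solution of subsystem $j$, for any initial time, any $v_j$ and any bounded $u_j$, satisfies \eqref{eq:hyp-y} and \eqref{eq:hyp-x} with $x_j,y_j,v_j,u_j$ in place of the differences. If \eqref{eq:sg} holds, then each closed-loop solution under $u\in l^\infty$ and its output are bounded in forward time, and for all $k\ge k_0$,
\[
\|y(k)\|\le\max\{\beta(\|x(k_0)\|,k-k_0),\ \beta(\|u_{[k_0,k]}\|,0)\}.
\]
\end{corollary}

\begin{pf}
Apply Lemma~\ref{lem:seq} to $x$, $y$ and $u$.
\end{pf}

\subsection{Decay rates}
Suppose that all the class $\mathcal{K}$ gains are linear, that \eqref{eq:sg} holds, and that $\beta_j(s,t)=c_js\lambda^t$ with $c_j>0$ and $0<\lambda<1$. Then \eqref{eq:beta} gives $\beta(s,t)\le Cs\,e^{-\kappa\sqrt{t}}$ for some $C,\kappa>0$. Under the hypotheses of Corollary~\ref{cor:uios}, the order $\sqrt{t}$ of this exponent cannot be improved.

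\begin{example}
Fix $0<\theta<1$. Let subsystem 2 be $x_2(k+1)=0$, $y_2(k)=v_2(k)$. Let subsystem 1 have state $x_1=(p,z)\in\mathbb{R}^2$, with $p(k+1)=p(k)$ and
\[
z(k+1)=\begin{cases}\theta v_1(k),&k+1\in\{0,1,4,9,\ldots\},\\ z(k),&\text{otherwise}.\end{cases}
\]
Its output is $y_1(k)=\min\{|z(k)|,\theta^{\lfloor\sqrt{k}\rfloor}|p(k)|\}$ for $k\ge0$, and $y_1(k)=0$ for $k<0$. The loop is well-posed, since $y_1(k)$ does not depend on $v_1(k)$.

Let $k\ge\max\{k_0,0\}$ and $i=\lfloor\sqrt{k}\rfloor$. If $k_0<i^2$, then $z(k)=\theta v_1(i^2-1)$, so $|y_1(k)|\le\theta\|(v_1)_{[k_0,k]}\|$. Otherwise $k-k_0\le2i$, so $|y_1(k)|\le\theta^{(k-k_0)/2}\|x_1(k_0)\|$. Corollary~\ref{cor:uios} therefore applies with $\beta_j(s,t)=s\theta^{t/2}$, $\gamma_1^y(s)=\theta s$, $\gamma_2^y(s)=s$ and all other gains equal to $2s$. Starting from $p(0)=z(0)=1$, induction gives $y_1(k)=z(k)=\theta^{\lfloor\sqrt{k}\rfloor}$ for all $k\ge0$.
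\end{example}

This example is time-varying. We make no claim that the rate is optimal in the setting of Theorem~\ref{thm:main}.

\section{Conclusion}
\label{sec:conclusion}
We have proved the UIOC and UIOS small-gain theorems of Chen and Nurdin under their original hypotheses. Once the window length is tied to the elapsed time, a finite iteration of one inequality produces the closed-loop $\mathcal{KL}$ function explicitly, and the usual passage through attraction times is no longer needed.

\appendices
\section{}
\begin{pf}[Proof of Lemma~\ref{lem:seq}]
Fix the final time $k\ge k_0$ and put $s=\max\{r,d\}$. For $k_0\le a\le k$, define the finite numbers
\begin{gather*}
X(a)=\max_{j=1,2}\|\Delta x_j(a)\|,\\
Y_j(a)=\|(\Delta y_j)_{[a,k]}\|,\qquad Y(a)=\max_{j=1,2}Y_j(a).
\end{gather*}

Let $a\ge k_0$ and $m\ge0$ be integers with $a+2m\le k$. Let $R\ge\max\{X(a),X(a+m)\}$, and put $c=\max\{\beta_0(R,m),\alpha(d)\}$. Use \eqref{eq:seq-y} with initial time $a$ and maximize over $a+m\le b\le k$. Then use it with initial time $a+m$ and maximize over $a+2m\le b\le k$. For $j=1,2$ this gives
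\begin{align*}
Y_{3-j}(a+m)&\le\max\{c,\ \gamma^y_{3-j}(Y_j(a))\},\\
Y_j(a+2m)&\le\max\{c,\ \gamma^y_j(Y_{3-j}(a+m))\}.
\end{align*}
Insert the first line into the second. Since $\max\{c,\gamma_j^y(c)\}\le\alpha(c)$, we obtain
\begin{equation}\label{eq:key}
Y(a+2m)\le\max\{\alpha(\beta_0(R,m)),\ \alpha^2(d),\ g(Y(a))\}.
\end{equation}

\emph{Windows of length zero.} Take $a=k_0$, $m=0$ and $R=s$ in \eqref{eq:key}. As $\beta_0(s,0)\le\alpha(s)$, this yields
\[
Y(k_0)\le\max\{\alpha^2(s),\ g(Y(k_0))\}.
\]
Since $g(Y(k_0))<Y(k_0)$ unless $Y(k_0)=0$, we conclude that $Y(k_0)\le\alpha^2(s)$. Then \eqref{eq:seq-x} with initial time $k_0$ gives $X(b)\le\alpha^3(s)$ for all $k_0\le b\le k$. In particular, \eqref{eq:est-x} holds.

\emph{Windows of length $m=\lfloor\sqrt{(k-k_0)/2}\rfloor$.} We may now take $R=\alpha^3(s)$ throughout. Because $k_0+2m^2\le k$, inequality \eqref{eq:key} applies at $a=k_0+2mi$ for each $i=0,\ldots,m-1$. Chain these $m$ inequalities, using $g\le id$ on the two constant terms and starting from $Y(k_0)\le\alpha^2(s)$. The result is
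\begin{multline*}
Y(k_0+2m^2)\le\max\{\alpha(\beta_0(\alpha^3(s),m)),\\
\alpha^2(d),\ g^m(\alpha^2(s))\}.
\end{multline*}
We have $\|\Delta y(k)\|\le2Y(k_0+2m^2)$, and $2\alpha^2(d)\le\beta(d,0)$ by \eqref{eq:beta}. Hence
\[
\|\Delta y(k)\|\le\max\{\beta(s,k-k_0),\ \beta(d,0)\}.
\]
If $s=r$, this is \eqref{eq:est-y}. If $s=d$, the right-hand side equals $\beta(d,0)$, and \eqref{eq:est-y} again follows.
\end{pf}

\end{document}
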